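\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\sgd}{\mathrm{sgd}}
\newcommand{\polyak}{\mathrm{polyak}}
\newcommand{\nesterov}{\mathrm{nesterov}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\fs}{f_{\mathrm{signal}}}
\newcommand{\fn}{f_{\mathrm{noise}}}

\title{A short proof of the momentum phase diagram:\\ one determinant controls signal and noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

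\begin{document}
\maketitle

\begin{abstract}
Wang, Huang, Li, Wang and Wu (2026) determined how the optimal data-scaling exponents of one-pass SGD, Polyak momentum and Nesterov momentum depend on the batch size in power-law kernel regression. We give a short, self-contained proof of their theorem. In each eigendirection, the response to noise is proportional to the first difference of the noise-free error, and both sequences satisfy a classical determinant identity. Four elementary consequences of this identity bound signal and noise from above and below. The proof treats the three methods together, computes no characteristic roots, and does not separate overdamped from underdamped directions. It also recovers the critical learning rates and the scaling laws for the risk. Our lower bound holds at every step and for every stable choice of hyperparameters, including momentum whose memory is longer than the training run.
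\end{abstract}

\section{Introduction}

One pass over $D$ samples in batches of size $B$ allows $N=D/B$ updates. For power-law kernel (PLK) regression with $B=D^{b+o(1)}$, \citet{wang2026} found the best final risk of SGD, Polyak momentum \citep{polyak1964} and Nesterov momentum \citep{nesterov1983}. Their main theorem, restated here as Theorem~\ref{thm:main}, is a phase diagram in $b$. Polyak keeps the small-batch exponent for larger batches than SGD does, and Nesterov exceeds that exponent on an intermediate range.

Their proof solves a second-order recursion in each eigendirection. The form of the solution changes when the characteristic roots become complex, so the spectrum is cut into four bands, and the estimates are carried out for each momentum method in turn. These distinctions are absent from the final answer.

\begin{center}
\fbox{\parbox{0.86\textwidth}{\centering\textbf{Question:} \emph{Can the phase diagram be proved for all three methods at once, without solving the recursion?}}}
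\end{center}

We show that it can. The argument has the form
\[
\text{one determinant}\;\longrightarrow\;\text{four scalar inequalities}\;\longrightarrow\;\text{two risk bounds}\;\longrightarrow\;\text{the phase diagram}.
\]

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{One scalar estimate.} Proposition~\ref{prop:scalar} replaces the analysis of damping regimes. Its proof consists of an induction, a geometric series and two telescoping sums.

\item \textbf{Stability and risk dynamics.} Summing this estimate over the spectrum gives the critical learning rates (Section~\ref{sec:stability}) and the scaling laws (Section~\ref{sec:risk}) for all three methods.

\item \textbf{Data scaling over the whole stable region.} Our lower bound depends on the learning rate $\eta$ and the momentum factor $\beta$ only through $\eta/(1-\beta+1/N)$. The phase diagram thus reduces to an optimization in one variable (Section~\ref{sec:data}). The optimization in \citet[Appendix D]{wang2026} requires $N(1-\beta)$ to grow polynomially in $D$. We need no such restriction.
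\end{itemize}
Table~\ref{tab:compare} compares the two proofs. Appendices~\ref{app:prelim}--\ref{app:data} contain the whole argument and use no result of the papers cited here.

\begin{table}[ht]
\centering\small
\caption{\textbf{The ingredients of the two proofs.}}
\label{tab:compare}
\begin{tabular}{@{}lp{0.47\textwidth}p{0.31\textwidth}@{}}
\toprule
Step & \citet{wang2026} & This paper\\
\midrule
Stability & $3\times3$ moment recursions, the Jury criterion and resolvents, for each momentum method & The risk decomposition that also gives the scaling laws\\
Signal & Root formulas on four spectral bands, for each momentum method & Proposition~\ref{prop:scalar}(i), (iii)\\
Noise & Exact and exponentially weighted Green-function energies, then tail estimates & Proposition~\ref{prop:scalar}(ii), (iv)\\
Tuning & Two exponents, optimized by method and damping regime & One exponent, optimized once\\
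\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Why one determinant suffices]
Let $h_k$ be the fraction of the initial error left in one eigendirection after $k$ noise-free steps. The label noise accumulated in that direction is proportional to $\sum_k(h_k-h_{k+1})^2$. The determinant $h_k^2-h_{k+1}h_{k-1}$ is a geometric sequence, whether or not $h_k$ oscillates. By the AM--GM inequality it controls the decay of $h_k^2$. After summation by parts it gives a lower bound on the accumulated noise.
\end{remark}

\section{Related work}

\paragraph{Scaling laws for momentum.}
The model, the phase diagram, the critical learning rates and the long-time scaling laws below are those of \citet{wang2026}, who build on the functional scaling laws of \citet{li2025}. We keep several of their ideas: viewing Nesterov as Polyak with a curvature-dependent momentum factor, the risk decomposition of Lemma~\ref{lem:risk}, absorbing multiplicative noise through a uniform risk bound, and the near-optimal hyperparameters. We know of no other proof of their theorem. \citet{ferbach2025} analyze momentum for power-law random features, and \citet{morwani2026} give batch-size-dependent lower bounds for noiseless regression in finite dimension.

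\paragraph{Invariants of second-order recursions.}
The determinant we use is the classical Casoratian, familiar from Cassini's identity for Fibonacci numbers. The closest use in optimization is by \citet[proof of Theorem 2]{flammarion2015}. They take it as a Lyapunov function on the way to bounds that do not depend on the type of the roots, and their expansion of it into squares contains our inequality~\eqref{eq:amgm}. \citet{merkulov2023} use the same quantity as a Lyapunov function when the roots are conjugate. What we add is to read~\eqref{eq:amgm} as a first-order recursion, which remains useful when the quadratic form is indefinite, and to sum the determinant by parts to bound the noise from below.

\paragraph{Stability through renewal equations.}
Stability criteria based on the total mass of a noise kernel were obtained for mini-batch momentum by \citet{lee2022}, \citet{velikanov2023} and \citet{wang2026}. Appendix~\ref{app:stability} follows the same principle. The last of these papers also computes exact stability thresholds in its appendix. We determine the thresholds only up to constants, which is all the phase diagram needs.

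\section{Preliminaries}

\paragraph{Notation.}
The symbols $\lesssim$, $\gtrsim$ and $\eqsim$ hide positive constants that depend only on $s$, $q$ and the constants in Assumption~\ref{ass:plk}. Sums over $k<n$ start at $k=0$, and $0^0=1$.

\subsection{Power-law kernel regression}

We work in the eigenbasis of the feature covariance $H$. The features $\phi_j\sim\mathcal N(0,\lambda_j)$ are independent, with $\lambda_1\ge\lambda_2\ge\dots>0$. The label is $y=\langle\phi,\theta^*\rangle+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\phi$. Put
\[
\|\theta\|_H^2=\sum_j\lambda_j\theta(j)^2,\qquad
\cE(\theta)=\tfrac12\|\theta-\theta^*\|_H^2,\qquad
w_j=\lambda_j\theta^*(j)^2 .
\]
Thus $\cE$ is the excess risk. The series $\langle\phi,\theta\rangle$ converges in $L^2$ whenever $\|\theta\|_H<\infty$, so $\theta^*$ need not be square-summable.

\begin{assumption}[Capacity, source and label noise]\label{ass:plk}
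For some $q>1$ and $s>0$,
\[
\lambda_j\eqsim j^{-q},\qquad w_j\eqsim j^{-1-sq},\qquad \sigma\eqsim1 .
\]
\end{assumption}

\subsection{Optimization methods}

Let $g_k(z)$ be the average of $(\langle\phi,z\rangle-y)\phi$ over $B$ fresh samples. For $\eta>0$ and $\beta\in[0,1)$, consider
\begin{equation}\label{eq:update}
z_k=\theta_k+\gamma(\theta_k-\theta_{k-1}),\qquad
\theta_{k+1}=\theta_k+\beta(\theta_k-\theta_{k-1})-\eta g_k(z_k).
\end{equation}
SGD has $\beta=\gamma=0$, Polyak has $\gamma=0$, and Nesterov has $\gamma=\beta$. Unless stated otherwise, $\theta_{-1}=\theta_0=0$. Set $\rho=1$ for SGD and Polyak and $\rho=q$ for Nesterov, and write
\[
\delta=1-\beta,\qquad \eta_\beta=\frac\eta\delta,\qquad
a_n=\frac{\eta}{\delta+1/n},\qquad \Phi(a)=\min\{a,a^{1/\rho}\}.
\]
We think of $a_n$ as the effective learning rate built up after $n$ steps. It increases to $\eta_\beta$.

\subsection{Momentum dynamics in one direction}\label{sec:scalar}

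Without noise, the error in coordinate $j$ solves
\begin{equation}\label{eq:rec}
u_{k+1}=(1+p-x)u_k-pu_{k-1},\qquad k\ge0,
\end{equation}
where $x$, $p$ and the damping $d=1-p$ take the values
\begin{equation}\label{eq:modes}
x_j=\eta\lambda_j,\qquad p_j=\beta-\gamma x_j,\qquad d_j=\delta+\gamma x_j .
\end{equation}
Let $h$ be the solution of~\eqref{eq:rec} with $h_{-1}=h_0=1$, and put
\[
v_k=h_k-h_{k+1},\qquad Q_n=\sum_{k<n}v_k^2 .
\]
Then $v$ also solves~\eqref{eq:rec}, with $v_{-1}=0$ and $v_0=x$. Hence $v/x$ is the response to a unit impulse.

\begin{proposition}[Signal and noise in one direction]\label{prop:scalar}
Let $0<x\le1$, $0\le p<1$ and $d=1-p$. For every $n\ge1$,
\begin{align*}
&\textup{(i)}\quad h_n^2\le2\max\{p,\,1-x/d\}^n,
&&\textup{(ii)}\quad Q_n\le \frac xd,\\
&\textup{(iii)}\quad \max_{k<n}|v_k|\le\frac{3x}{d+1/n},
&&\textup{(iv)}\quad \frac{x}{d+1/n}\le2Q_n+|h_n|\sqrt{Q_n}.
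\end{align*}
\end{proposition}

The proof is in Appendix~\ref{app:scalar}. The first row will bound the risk from above, and the second from below. We write $h_n(j)$, $v_n(j)$ and $Q_n(j)$ for the sequences with parameters~\eqref{eq:modes}. The proposition applies to coordinate $j$ whenever $x_j\le1$.

\section{Risk stability and critical learning rates}\label{sec:stability}

\begin{definition}[Risk stability]
The iteration is \emph{risk stable} if $\sup_n\EE[\cE(\theta_n)]<\infty$ for every initial pair $(\theta_{-1},\theta_0)$ of finite risk. For given $B$ and $\beta$, the \emph{critical learning rate} $\eta^\crit$ is the supremum of the stable values of $\eta$.
\end{definition}

\begin{theorem}[Critical learning rates]\label{thm:stability}
There is a constant $c>0$ such that, for all $B\ge1$ and $\beta\in[0,1)$, the iteration is risk stable whenever
\begin{equation}\label{eq:safe}
\eta\le c\min\{1,B^\rho\delta\}.
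\end{equation}
Conversely, risk stability implies $\eta\lambda_1\le4$ and $\eta\lesssim B^\rho\delta$. In particular,
\[
\eta^\crit_\sgd\eqsim1,\qquad
\eta^\crit_\polyak\eqsim\min\{1,B(1-\beta)\},\qquad
\eta^\crit_\nesterov\eqsim\min\{1,B^q(1-\beta)\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stability}.

\section{Scaling laws for risk dynamics at every horizon}\label{sec:risk}

Let $T(n)=\beta^n$ for SGD and Polyak, and $T(n)=\beta^n(1+\eta n)^{-s}$ for Nesterov.

\begin{theorem}[Risk bounds]\label{thm:risk}
Let $n\ge1$. If $\eta\lambda_1\le4$, and in particular if the iteration is risk stable, then
\begin{equation}\label{eq:lower}
\EE[\cE(\theta_n)]\gtrsim(1+na_n)^{-s}+\frac{\Phi(a_n)}B .
\end{equation}
If~\eqref{eq:safe} holds, then
\begin{equation}\label{eq:upper}
\EE[\cE(\theta_n)]\lesssim T(n)+(1+n\eta_\beta)^{-s}+\frac{\Phi(\eta_\beta)}B .
\end{equation}
\end{theorem}

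The proof is in Appendix~\ref{app:risk}.

\paragraph{The long-time scaling laws.}
Suppose, as in \citet[Section 5 and Appendix C]{wang2026}, that~\eqref{eq:safe} holds and $n\gtrsim\max\{1/\eta_\beta,1/\delta\}$. Then $a_n\eqsim\eta_\beta$, and the two bounds combine into their scaling law
\[
\EE[\cE(\theta_n)]\eqsim\widetilde T(n)+(n\eta_\beta)^{-s}+\frac{\sigma^2}B\Phi(\eta_\beta),
\qquad 0\le\widetilde T(n)\le T(n),
\]
where one may take $\widetilde T(n)=\min\{T(n),\EE[\cE(\theta_n)]\}$. In their fully overdamped regime $\delta\gtrsim\sqrt\eta$, we have $\eta_\beta\lesssim\delta\le1$. There $\Phi(\eta_\beta)\eqsim\eta_\beta$, and the transient can be dropped because $T(n)\le e^{-n\delta}\lesssim(n\delta)^{-s}\lesssim(n\eta_\beta)^{-s}$.

\section{Optimal data scaling across batch sizes}\label{sec:data}

\begin{definition}[Data-scaling exponent]
Fix $b\in[0,1)$, and let $D\to\infty$ with $B=D^{b+o(1)}$ and $N=\lfloor D/B\rfloor$. Let $\cA_B$ be the set of risk-stable pairs $(\eta,\beta)$, with $\beta=0$ for SGD. A method has \emph{data-scaling exponent} $r(b)$ if
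\[
\inf_{(\eta,\beta)\in\cA_B}\EE[\cE(\theta_N)]=D^{-r(b)+o(1)} .
\]
\end{definition}

The transitions occur at
\[
b_1=\frac s{s+1}\;<\;b_2=\frac{2s+1/q}{2s+1+1/q}\;<\;b_3=\frac{2s+1}{2s+2}.
\]

\begin{theorem}[Batch-size phase diagram; \citealp{wang2026}]\label{thm:main}
For every $b\in[0,1)$, the three exponents exist and equal
\[
r_\sgd(b)=\begin{cases}\frac s{s+1},&b<b_1,\\[1mm] s(1-b),&b\ge b_1,\end{cases}
\qquad
r_\polyak(b)=\begin{cases}\frac s{s+1},&b<b_3,\\[1mm] 2s(1-b),&b\ge b_3,\end{cases}
\]
\[
r_\nesterov(b)=\begin{cases}\frac s{s+1},&b<b_1,\\[1mm]
\frac{s(1+(q-1)b)}{sq+1},&b_1\le b<b_2,\\[1mm]
2s(1-b),&b\ge b_2.\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:data}. It applies unchanged to any admissible region that contains the pairs satisfying~\eqref{eq:safe} and lies in $\{\eta\lambda_1\le4\}$.

\paragraph{Origin of the transitions.}
Each method trades the signal term $(Na)^{-s}$ against the noise term $\Phi(a)/B$ through the single number $a=a_N$. SGD can reach only $a\lesssim1$, while momentum can reach $a\lesssim N$. The value of $a$ that balances the two terms passes $1$ at $b=b_1$. It reaches $N$ at $b=b_2$ for Nesterov and at $b=b_3$ for Polyak.

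\section{Conclusion and discussion}

The phase diagram, the critical learning rates and the scaling laws all follow from one determinant identity and one risk decomposition. The three methods differ essentially through the damping $d_j=\delta+\gamma x_j$. For Nesterov, the damping is at least $x_j$ when $x_j\le1$. This caps the accumulated noise $Q_n(j)$ in each direction at $1$ and explains its advantage over Polyak.

Two questions are left open.
\begin{itemize}
\item \textbf{Sharper optimal risks.} Theorem~\ref{thm:main} allows a factor $D^{o(1)}$. Determining it for the largest batches calls for a lower bound on the transient.
\item \textbf{Schedules.} The identification of $v/x$ with the impulse response uses constant coefficients. Time-varying $\eta$ or $\beta$ would need a substitute for it.
\end{itemize}

\section*{AI use statement}
The arguments and text of this paper were produced by an AI system. No claim rests on numerical computation.

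\appendix

\section{Technical preliminaries}\label{app:prelim}

\subsection{The determinant (Proof of Proposition~\ref{prop:scalar})}\label{app:scalar}

For a solution $u$ of~\eqref{eq:rec}, let $W_k(u)=u_k^2-u_{k+1}u_{k-1}$. The recursion gives
\[
u_{k+1}(u_{k+1}+pu_{k-1})=(1+p-x)u_ku_{k+1}=u_k(u_{k+2}+pu_k),
\]
that is, $W_{k+1}=pW_k$. From the initial values,
\[
W_k(h)=xp^k,\qquad W_k(v)=x^2p^k .
\]
Also $W_k(u)=u_k^2-(1+p-x)u_ku_{k-1}+pu_{k-1}^2$. Since $1+p-x\ge0$ and $2u_ku_{k-1}\le u_k^2+u_{k-1}^2$,
\begin{equation}\label{eq:amgm}
(d+x)u_k^2-(d-x)u_{k-1}^2\le2W_k(u).
\end{equation}
Finally, $m_n=\sum_{k<n}p^k$ satisfies $dm_n=1-p^n$ and $p^n\le m_n/n\le1$. Therefore
\begin{equation}\label{eq:geom}
1\le(d+1/n)\,m_n\le2 .
\end{equation}

\emph{(i)} Let $\mu=\max\{p,1-x/d\}$, so that $d-x\le d\mu$. If $h_{k-1}^2\le2\mu^{k-1}$, then~\eqref{eq:amgm} gives
\[
(d+x)h_k^2\le2d\mu^k+2x\mu^k .
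\]
The claim follows by induction from $h_0=1$. In particular $|h_k|\le\sqrt2$ for all $k$, and $h_k\to0$.

\emph{(ii)} Sum~\eqref{eq:amgm} for $u=v$ over $0\le k\le n$. The left side telescopes to
\[
dv_n^2+x(Q_{n+1}+Q_n)\ge2xQ_n ,
\]
and the right side is at most $2x^2/d$.

\emph{(iii)} The recursion for $h$ reads $v_k=pv_{k-1}+xh_k$. Hence $|v_k|\le\sqrt2\,xm_n$ for $k<n$, and~\eqref{eq:geom} gives the claim.

\emph{(iv)} Expanding $W_k(h)=h_k^2-(h_k-v_k)(h_k+v_{k-1})$ and using $h_kv_k=v_k^2+h_{k+1}v_k$, we get
\[
xp^k=v_k^2+v_kv_{k-1}+(h_{k+1}v_k-h_kv_{k-1}).
\]
Sum over $k<n$ and apply Cauchy--Schwarz:
\[
xm_n=Q_n+\sum_{k<n}v_kv_{k-1}+h_nv_{n-1}\le2Q_n+|h_n|\sqrt{Q_n}.
\]
Now use~\eqref{eq:geom}. \qed

\subsection{Risk decomposition}

Let $e_n=\theta_n-\theta^*$, and let $\bar e_n$ be the noise-free error from the same initial pair. Put
\[
R_n=\EE\|e_n\|_H^2=2\,\EE[\cE(\theta_n)],\qquad
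L_n=\EE\|z_n-\theta^*\|_H^2,\qquad
S_n=\|\bar e_n\|_H^2,
\]
\[
K_t=\sum_jv_t(j)^2,\qquad V_n=\sum_{t<n}K_t=\sum_jQ_n(j),\qquad V=\sup_nV_n .
\]
Each $K_t$ is finite, because $v_t(j)$ is a polynomial in $x_j$ without constant term. With zero initialization, $S_n=\sum_jw_jh_n(j)^2$.

\begin{lemma}[Risk decomposition]\label{lem:risk}
For all $\eta$ and $\beta$, every initial pair of finite risk, and $n\ge0$,
\begin{equation}\label{eq:decomp}
\frac1B\sum_{t<n}K_t(\sigma^2+L_{n-1-t})\;\le\;R_n-S_n\;\le\;\frac1B\sum_{t<n}K_t(\sigma^2+2L_{n-1-t}).
\end{equation}
\end{lemma}

\begin{proof}
Coordinate $j$ of a one-sample gradient at $z$ is $XY$, where $X=\phi_j$ and $Y=\langle\phi,z-\theta^*\rangle-\epsilon$ are centered and jointly Gaussian. For such a pair, $\operatorname{Var}(XY)=\EE X^2\,\EE Y^2+(\EE XY)^2$. Here
\[
\EE X^2=\lambda_j,\qquad \EE Y^2=\sigma^2+\|z-\theta^*\|_H^2,\qquad
(\EE XY)^2=\lambda_j^2\bigl(z(j)-\theta^*(j)\bigr)^2\le\lambda_j\|z-\theta^*\|_H^2 .
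\]
The martingale differences $\xi_k=g_k(z_k)-H(z_k-\theta^*)$ therefore satisfy
\[
\frac{\lambda_j}B(\sigma^2+L_k)\le\EE\,\xi_k(j)^2\le\frac{\lambda_j}B(\sigma^2+2L_k).
\]
By~\eqref{eq:update}, $e_k(j)$ solves~\eqref{eq:rec} with the extra term $-\eta\xi_k(j)$. The impulse response is $v_t(j)/(\eta\lambda_j)$, so
\[
e_n(j)=\bar e_n(j)-\frac1{\lambda_j}\sum_{t<n}v_t(j)\,\xi_{n-1-t}(j).
\]
Square and take expectations, so that the cross terms vanish. Then multiply by $\lambda_j$ and sum over $j$. All the moments involved are finite by induction on $n$.
\end{proof}

\subsection{Sums over the spectrum}

For $t>0$ and $n\ge s+1$,
\begin{equation}\label{eq:sums}
\sum_j\min\{1,t\lambda_j\}\lesssim\min\{t,t^{1/q}\},\qquad
\sum_jw_j(1+t\lambda_j)^{-n}\lesssim(1+nt)^{-s}.
\end{equation}
Indeed, Bernoulli's inequality gives $(1+t\lambda_j)^n\ge(1+\frac{nt}{s+1}\lambda_j)^{s+1}$, so it suffices to prove the second bound for the real exponent $n=s+1$. For $t\le1$, both bounds follow from the summability of $\lambda_j$ and $w_j$. For $t>1$, split at $J=t^{1/q}$. Up to constants, the two sums are at most
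\[
J+tJ^{1-q}=2t^{1/q}\qquad\text{and}\qquad t^{-s-1}\sum_{j\le J}j^{q-1}+J^{-sq}\lesssim t^{-s}.
\]

Let $j_0$ be the first index with $\lambda_{j_0}\le\lambda_1/4$, so $j_0\lesssim1$. If $\eta\lambda_1\le4$, then Proposition~\ref{prop:scalar} applies to every $j\ge j_0$.

\begin{lemma}[Accumulated noise]\label{lem:noise}
If $\eta\lambda_1\le1$, then $V\lesssim\Phi(\eta_\beta)$. If $\eta\lambda_1\le4$, then $V_n+h_n(j_0)^2\gtrsim\Phi(a_n)$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $\eta\lambda_1\le1$. Proposition~\ref{prop:scalar}(ii) gives $Q_n(j)\le x_j/d_j\le\eta_\beta\lambda_j$, so $V\lesssim\eta_\beta$. For Nesterov we also have $d_j=\delta+\beta x_j\ge x_j$. Then $Q_n(j)\le\min\{1,\eta_\beta\lambda_j\}$, and~\eqref{eq:sums} gives the first claim.

Let $\eta\lambda_1\le4$. For $j\ge j_0$, Proposition~\ref{prop:scalar}(iv) reads
\begin{equation}\label{eq:modelower}
\frac{a_n\lambda_j}{1+\gamma a_n\lambda_j}\le2Q_n(j)+|h_n(j)|\sqrt{Q_n(j)} .
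\end{equation}
If $\gamma=0$ or $a_n\le1$, take $j=j_0$. The left side is $\gtrsim a_n\ge\Phi(a_n)$, and the right side is at most $3V_n+h_n(j_0)^2$. Otherwise the method is Nesterov and $a_n>1$. The left side of~\eqref{eq:modelower} is then $\gtrsim1$ for all $j_0\le j\le j_0+a_n^{1/q}$. Since $|h_n(j)|\le\sqrt2$, each of these indices has $Q_n(j)\gtrsim1$. Hence $V_n\gtrsim a_n^{1/q}=\Phi(a_n)$.
\end{proof}

\section{Risk stability (Proof of Theorem~\ref{thm:stability})}\label{app:stability}

\paragraph{Sufficiency.}
Assume~\eqref{eq:safe} with $c\le1/\lambda_1$. Lemma~\ref{lem:noise} gives $V\lesssim\eta_\beta^{1/\rho}\le c^{1/\rho}B$, so we may fix $c$ small enough that $V\le B/36$. In each coordinate,
\[
\bar e_n=h_ne_0+\frac{pv_{n-1}}x\,(e_0-e_{-1}),\qquad n\ge0,
\]
since both sides agree at $n=0,1$ and then obey~\eqref{eq:rec}. By Proposition~\ref{prop:scalar}(i) and (iii), the two coefficients are bounded in absolute value by $\sqrt2$ and $3/\delta$. Thus $S^*=\sup_{n\ge-1}S_n$ is finite.

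Let $M_n=\max_{-1\le k\le n}R_k$. Since $z_k-\theta^*=(1+\gamma)e_k-\gamma e_{k-1}$, the triangle inequality gives $L_k\le9M_k$. By~\eqref{eq:decomp},
\[
M_n\le S^*+\frac VB(\sigma^2+18M_n)\le S^*+\frac{\sigma^2}{36}+\frac{M_n}2 .
\]
Hence $M_n\le2S^*+\sigma^2$, which proves stability. With zero initialization, $S^*\le2\sum_jw_j\lesssim1$. Then $L_k\lesssim1$, and~\eqref{eq:decomp} gives
\begin{equation}\label{eq:absorb}
R_n\lesssim S_n+\Phi(\eta_\beta)/B .
\end{equation}

\paragraph{Necessity of $\eta\lambda_1\le4$.}
Suppose $R_n$ is bounded. By~\eqref{eq:decomp}, $\sigma^2V_n\le BR_n$, so $Q=\sum_{k\ge0}v_k(1)^2$ is finite. It is also positive. Multiply the recursion for $v(1)$ by $v_k(1)$ and sum over $k\ge0$. This gives
\[
x_1Q=(1+p_1)\Bigl(Q-\sum_{k\ge0}v_k(1)v_{k+1}(1)\Bigr).
\]
The last factor lies in $[0,2Q]$ by Cauchy--Schwarz, and $1+p_1\le2$. Hence $x_1\le4$.

\paragraph{Necessity of $\eta\lesssim B^\rho\delta$.}
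This step is not used for Theorem~\ref{thm:main}. Suppose again that $R_n$ is bounded, and let $\ell=\liminf_n\frac1n\sum_{k<n}R_k$. Since $\theta_k=(z_k+\gamma\theta_{k-1})/(1+\gamma)$, convexity gives $L_k\ge R_k+\gamma(R_k-R_{k-1})$. The differences telescope, so $\liminf_n\frac1n\sum_{k<n}L_k\ge\ell$. Keep only the terms $t<t_0$ in the lower bound of~\eqref{eq:decomp} and average over $n$. We obtain
\[
\ell\ge\frac{V_{t_0}}B(\sigma^2+\ell)\qquad\text{for every }t_0,
\]
and hence $V\le B$. Let $n\to\infty$ in Lemma~\ref{lem:noise}, using $h_n(j_0)\to0$ and $a_n\to\eta_\beta$. Then $\Phi(\eta_\beta)\lesssim V\le B$, so $\eta_\beta\lesssim B^\rho$. \qed

\section{Scaling laws for risk dynamics (Proof of Theorem~\ref{thm:risk})}\label{app:risk}

\paragraph{Lower bound.}
By~\eqref{eq:decomp}, $R_n\ge S_n+\sigma^2V_n/B$. Since $S_n\ge w_{j_0}h_n(j_0)^2$ and $B\ge1$, Lemma~\ref{lem:noise} gives $R_n\gtrsim\Phi(a_n)/B$. For $j\ge j_0$, Proposition~\ref{prop:scalar}(iii) and $d_j\ge\delta$ give
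\[
|1-h_n(j)|\le\sum_{k<n}|v_k(j)|\le3na_n\lambda_j .
\]
So $h_n(j)\ge1/2$ for all $j\ge J=C(1+na_n)^{1/q}$, where $C\ge j_0$ is a large constant. Therefore
\[
R_n\ge S_n\ge\frac14\sum_{j\ge J}w_j\gtrsim(1+na_n)^{-s},
\]
which completes the proof of~\eqref{eq:lower}.

\paragraph{Upper bound.}
By~\eqref{eq:absorb}, it suffices to show that
\begin{equation}\label{eq:signal}
S_n\lesssim T(n)+(1+n\eta_\beta)^{-s}.
\end{equation}
From $d_j\le\delta+x_j$ we get $1-x_j/d_j\le(1+\eta_\beta\lambda_j)^{-1}$. Proposition~\ref{prop:scalar}(i) then gives
\[
S_n\le2\sum_jw_jp_j^n+2\sum_jw_j(1+\eta_\beta\lambda_j)^{-n}.
\]
Here $p_j=\beta$ for SGD and Polyak, and $p_j=\beta(1-x_j)\le\beta(1+\eta\lambda_j)^{-1}$ for Nesterov. For $n\ge s+1$, \eqref{eq:signal} now follows from~\eqref{eq:sums}. For $n<s+1$ we have $S_n\lesssim1$, while the right side of~\eqref{eq:signal} is $\gtrsim1$: use its first term if $\beta\ge1/2$ and its second term otherwise. \qed

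\section{Optimal data scaling (Proof of Theorem~\ref{thm:main})}\label{app:data}

We have $N=D^{1-b+o(1)}$. At effective learning rate $a=D^\alpha$, the terms $(Na)^{-s}$ and $\Phi(a)/B$ have decay exponents
\[
\fs(\alpha)=s(1-b+\alpha),\qquad \fn(\alpha)=b-\min\{\alpha,\alpha/\rho\}.
\]
The first is strictly increasing and the second strictly decreasing. They meet at one point $\alpha_\times$, with common value $r_\times$:
\[
(\alpha_\times,r_\times)=
\begin{cases}
\Bigl(b-b_1,\ \dfrac s{s+1}\Bigr),&\rho=1\text{ or }b\le b_1,\\[3mm]
\Bigl(\dfrac{q(s+1)(b-b_1)}{sq+1},\ \dfrac{s(1+(q-1)b)}{sq+1}\Bigr),&\rho=q\text{ and }b\ge b_1 .
\end{cases}
\]
Let $\bar\alpha=0$ for SGD and $\bar\alpha=1-b$ for the momentum methods, and put
\[
\alpha_*=\min\{\alpha_\times,\bar\alpha\},\qquad r=\fs(\alpha_*)=\min\{r_\times,\fs(\bar\alpha)\}>0 .
\]
The value $\fs(\bar\alpha)$ is $s(1-b)$ for SGD and $2s(1-b)$ otherwise. It decreases in $b$, while $r_\times$ is nondecreasing. The two are equal at $b_1$ for SGD, at $b_3$ for Polyak, and at $b_2$ for Nesterov. So $r$ is the value stated in the theorem, and it remains to show that the optimal risk is $D^{-r+o(1)}$.

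\paragraph{Lower bound.}
Every stable pair has $\eta\le4/\lambda_1$, and so $a_N\le\eta\min\{1/\delta,N\}\le D^{\bar\alpha+o(1)}$. If $a_N\le D^{\alpha_\times}$, then $a_N\le D^{\alpha_*+o(1)}$, and the first term of~\eqref{eq:lower} is at least $D^{-r+o(1)}$. If $a_N>D^{\alpha_\times}$, the second term is at least $D^{-r_\times+o(1)}$, and $r_\times=r$ when $\alpha_\times\le\bar\alpha$. When $\alpha_\times>\bar\alpha$, this second case does not occur for large $D$. All the $o(1)$ terms are uniform over $\cA_B$.

\paragraph{Upper bound.}
Fix $\alpha<\alpha_*$ with $\fs(\alpha)>0$, and choose
\[
\eta=cD^{\min\{\alpha,0\}},\qquad \delta=D^{-\max\{\alpha,0\}},\qquad\text{so that}\qquad\eta_\beta=cD^\alpha .
\]
For SGD we have $\alpha<0$, so $\beta=0$ as required. Since $\fn(\alpha)>\fs(\alpha)>0$, either $\alpha\le0$ or $\alpha<\rho b$. In both cases $D^\alpha\le B^\rho$ for large $D$, so~\eqref{eq:safe} holds. Since $\max\{\alpha,0\}<1-b$, the transient $T(N)\le e^{-N\delta}$ decays faster than every power of $D$. By~\eqref{eq:upper},
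\[
\EE[\cE(\theta_N)]\le D^{-\fs(\alpha)+o(1)}+D^{-\fn(\alpha)+o(1)}=D^{-\fs(\alpha)+o(1)} .
\]
Letting $\alpha\uparrow\alpha_*$ completes the proof. \qed

\end{document}
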